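# Linearized Proximal Algorithms for Sensor Network Localization with Unknown Radio Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract** We study localization from connectivity alone when the radio ranges, the sampling density and the domain are all unknown. The $n$ sensors are drawn from a density bounded above and below on a convex body in $\mathbb R^d$, $d\ge2$. Their ranges are of order $R$, and either are independent of the positions or agree, between neighbouring interior sensors, up to a small constant fraction. For small $R$ with $nR^d\ge C\log^2n$, we prove that with high probability every realization of the observed digraph is accurate to $n^{o(1)}/(nR^{d+1})$, up to a similarity. A polynomial-time method built on the linearized proximal algorithm attains this accuracy. For position-dependent ranges we prove a lower bound that matches up to the factor $n^{o(1)}$, so that the threshold for localization is $R=n^{-1/(d+1)+o(1)}$. For $d\ge3$, every realization is accurate to $n^{o(1)}/(nR^d)$ up to a Möbius map; in the plane this fails. As an application, a sample from a continuous positive density on a convex body is recovered from its unweighted $k$-nearest-neighbour digraph whenever $n^{1/(d+1)+\epsilon}\le k=o(n)$.

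**Keywords** Convex inclusion problem · Linearized proximal algorithm · Error bound · Sensor network localization · Nearest-neighbour graph

**Mathematics Subject Classification (2010)** Primary, 90C26, 65K05 · Secondary, 60D05, 52C25

## 1 Introduction

We consider $n$ sensors with positions $s_i\in\mathbb R^d$ ($d\ge2$) and radio ranges $R_i>0$. Neither the positions nor the ranges are known, and no distance is measured. The only observation is the digraph $G$ that has an arc $i\to j$ when $\|s_i-s_j\|\le R_i$. Put $\sigma_{ij}:=1$ if $i\to j$, and $\sigma_{ij}:=-1$ otherwise. Localization is then the convex inclusion problem

$$F(z)\in\mathbb R_-^{n(n-1)},\qquad F_{ij}(z):=\sigma_{ij}\big(\|x_i-x_j\|^2-\rho_i\big)\quad(i\ne j),\tag{1.1}$$

in the unknown $z=(x_i,\rho_i)_i$. A solution with all $\rho_i>0$ is called a *realization* of $G$. The solutions of (1.1) are the minimizers of the convex composite function $h\circ F$, where $h(y):=\max\{0,\max_{i,j}y_{ij}\}$.

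Such problems are commonly solved by the Gauss–Newton method [4, 15] or by linearized proximal algorithms [11]. Hu et al. [10] introduced adaptive stepsizes for the latter, and applied them to localization with measured distances and a known common range. In their experiments, keeping the out-of-range inequalities made the method markedly more reliable. Their convergence rates are local, and rest on a regularity modulus that is not estimated for this application. Two questions arise. How much do the range inequalities determine on their own? Can the linearized proximal algorithm extract this information, with a convergence radius that does not shrink as the network becomes denser?

We fix $\Lambda\ge2$ and work under the following assumptions. Here $V_0$ is a nonrandom set of $m$ indices, not known to the algorithm, and $c_0=c_0(d,\Lambda)>0$ is a small constant.

(A) All sensors lie in a convex body $\Omega$ with $\mathbf B(0,1/\Lambda)\subseteq\Omega\subseteq\mathbf B(0,\Lambda)$. The positions $s_i$, $i\in V_0$, are independent and have a common density lying between $1/(\Lambda|\Omega|)$ and $\Lambda/|\Omega|$ on $\Omega$.

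(B) $R\le R_i\le\Lambda R$ for each $i$. Moreover, $|R_i-R_j|\le c_0R$ whenever $i,j\in V_0$, $\|s_i-s_j\|\le R$, and both sensors are at distance at least $\Lambda R$ from $\partial\Omega$.

The density need only be measurable. Subject to (B), the ranges may be chosen by an adversary who has seen the positions. Write $\lambda:=mR^d$. For $R\le c_0$ and $\lambda\ge\log^2n$, we establish the following results, each with high probability.

- On a patch a bounded number of ranges wide, the linearized proximal algorithm converges with order $2-o(1)$ until its error is $n^{o(1)}R/\lambda$. It suffices that the initial error be a small constant fraction of $R$.
- Every realization is accurate to $n^{o(1)}/(\lambda R)$ up to a similarity, and positions of this accuracy can be computed from $G$ in polynomial time.
- If $d\ge3$, every realization is accurate to $n^{o(1)}/\lambda$ up to a Möbius map.
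- For $m=n$, the last two bounds, when they are below one, are minimax optimal under (A) and (B) up to the factor $n^{o(1)}$. If $d=2$, allowing Möbius maps does not improve the rate.

Thus, when the ranges are unknown and may depend on the positions, localization up to a similarity requires degrees of order $n^{1/(d+1)+o(1)}$, far more than connectivity requires. The obstruction is the existence of conformal maps.

For uniformly distributed sensors with a common range, Karbasi and Oh [13] analysed multidimensional scaling. In the unit square, Díaz et al. [7] obtained error $(1+o(1))R$ for sufficiently large $R$, and Dani et al. [6] obtained $O(\lambda^{-2/3}+\sqrt{\log n/n})$ when $R$ is a power of $n$. Huang et al. [12] recover distances to about $n^{-2/(d+5)}$ in a different model, on manifolds. For small constant $R$ and $m=n$, our error is $n^{-1+o(1)}$ in every dimension.

Unknown ranges have mainly been studied through $k$-nearest-neighbour graphs. The consistency results known to us require $k\gg\sqrt{n\log n}$ [1, 19], or, for a random-walk estimator under smoothness conditions, $k\gg n^{2/(d+2)}$ up to logarithms [9]. Corollary 2 lowers the exponent to $1/(d+1)$.

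The main step is an error bound for the linearized inclusion (Lemma 3), which takes the place of quasi-regularity. It uses only nearly active constraints, and an adversary decides which these are. We handle all choices at once by combining the spherical maximal theorems of Stein and Bourgain [3, 18] with a covering argument in the spirit of Kleitman and Winston [14]. The initial point comes from a finite form of the Beckman–Quarles theorem [2]; compare [20]. Gluing local charts is a standard device; see, e.g., [5].

The results have the following limits. Several constants come from compactness and are not explicit, and the running time is a polynomial of high degree. The algorithm returns accurate positions, not an exact realization. The Möbius bound is not accompanied by an algorithm. We do not know whether the second condition in (B) can be dropped.

Section 2 states the algorithms and the theorems, which are proved in section 3. Section 4 contains two applications. The proposition behind the initialization is proved in the appendix.

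## 2 Algorithms and their convergence results

### 2.1 Notation

We write $\mathbf B(x,r)$ for the open ball, and $|\cdot|$ for volume or cardinality. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive constants depending only on $d$ and $\Lambda$. The following blanket assumptions are in force:

$$\text{(A) and (B) hold},\qquad R\le c_0,\qquad\lambda\ge\log^2n,\qquad n\ge C.\tag{2.1}$$

For a sufficiently large constant $C_0$, set

$$\Gamma(\delta):=e^{C_0\sqrt{\log(1/\delta)}},\qquad\delta_n:=\frac{e^{\sqrt{\log\lambda}}\log n}{\lambda},\qquad\varepsilon_n:=\delta_n\Gamma(\delta_n).$$

Then $\varepsilon_n\le\lambda^{-1}e^{C\sqrt{\log\lambda}}\log n=n^{o(1)}/\lambda$, and $\varepsilon_n\to0$. If $\mathcal G$ is the group Sim of similarities or the group Möb of Möbius maps (reflections included), let

$$\operatorname{err}_{\mathcal G}(x):=\inf_{g\in\mathcal G}\max_i\|g(x_i)-s_i\|.$$

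Theorems 2 and 3, the proof of Theorem 3 and section 4 use the original unit of length. Elsewhere *lengths are measured in units of $R$*. Thus, with $L:=1/R$, we have $1\le R_i\le\Lambda$ and $\mathbf B(0,L/\Lambda)\subseteq\Omega\subseteq\mathbf B(0,\Lambda L)$.

A similarity $g$ of ratio $\kappa$ acts on $z$ by $(x_i,\rho_i)\mapsto(g(x_i),\kappa^2\rho_i)$. We put $\|z\|_\infty:=\max_i(\|x_i\|+|\rho_i|)$. Let $p_0:=0$, and let $p_1,\dots,p_d$ be the standard basis vectors multiplied by $1/2$.

**Definition 1** (a) A set $W$ of sensors is a *patch* with centre $o$ if, for some $H\in[21\Lambda,101\Lambda^2]$, we have $\mathbf B(o,H)\subseteq\Omega$, all sensors in $\mathbf B(o,H)$ belong to $W$, and all sensors of $W$ lie in $\mathbf B(o,H+\frac12)$.

(b) A *frame* is a similarity $g$ of ratio $\kappa\in[\frac1{2\Lambda},2]$. The true point in this frame is $z_i^*:=(g(s_i),\kappa^2R_i^2)$. A family $(y_j)_{j\in Y}$ is a *chart of accuracy $\epsilon$* if $\|y_j-g(s_j)\|\le\epsilon$ on $Y$ for some frame $g$.

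(c) Given sensors $i_0,\dots,i_d$, the point $z$ is in *normal position* if $x_{i_0}=p_0$, $x_{i_1}=p_1$, and $x_{i_l}\in\operatorname{span}\{p_1,\dots,p_l\}$ for $2\le l\le d$.

### 2.2 Algorithms

The first algorithm works on a set $W\supseteq\{i_0,\dots,i_d\}$, with $F$ restricted to pairs in $W$. The points in normal position form an affine space, whose direction space is denoted by $\mathcal D$. For $\xi\in\mathcal D$, let

$$f_{z,u}(\xi):=h(F(z)+F'(z)\xi)+u\|\xi\|^2.$$

**Algorithm ALP.** Take $z_0$ in normal position, and repeat the following for $k=0,1,\dots$

Step 1. Put $w_k:=h(F(z_k))$ and pick $u_k\in[0,1/|W|]$.
Step 2. Find $\xi_k\in\mathcal D$ with $f_{z_k,u_k}(\xi_k)\le\inf_{\mathcal D}f_{z_k,u_k}+w_k^2$.
Step 3. Put $z_{k+1}:=z_k+\xi_k$.

The adaptive stepsize of [10] is admissible if its cap is at most $1/|W|$. With $u_k=0$, the subproblem is a linear program.

The next procedure enlarges a chart. Its constants $C'$ and $C''$ are supplied by L 1 below.

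**Procedure EXT$(\epsilon)$.** Let $(y_j)_{j\in Y}$ be given. For each sensor $i$ having an arc into $Y$, form the polyhedron

$$\Pi_i:=\big\{(x,\tau):\ \sigma_{ij}(\|y_j\|^2-2\langle y_j,x\rangle-\tau)\le C'\epsilon\ \text{ for each }j\in Y\setminus\{i\}\big\}.$$

Accept $i$ if $\Pi_i$ is nonempty and has width at most $C''\epsilon$ in each coordinate. In that case, choose $(x,\tau)\in\Pi_i$ and give $i$ the value $(x,\tau+\|x\|^2)$. Sensors already in $Y$ keep their positions.

Fix a small constant $\epsilon_0$. Let $P'\supseteq\{p_0,\dots,p_d\}$ be a finite $\epsilon_0$-dense subset of $\mathbf B(0,60\Lambda)$ with no two points at distance one. Proposition A in the appendix gives a finite set $P\supseteq P'$ whose unit-range digraph $G_P$ determines $P'$ to within $\epsilon_0$.

**Algorithm LOC.** The input consists of $G$, $d$, $\Lambda$ and $\lambda$.

Step 1. List the induced copies of $G_P$ in $G$. Carry out Steps 2–4 for each copy, with $i_l$ the sensor matched to $p_l$.

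Step 2. For each $p\in P'$, give position $p$ to the sensor matched to $p$, and apply EXT$(20\Lambda\epsilon_0)$. Let $W$ consist of the accepted sensors with $\|x_i\|\le50\Lambda$, and let $z_0$ consist of their values.

Step 3. Run $\lceil C\log\log n\rceil$ iterations of Algorithm ALP on $W$.

Step 4. Apply EXT a fixed number $K_*$ of times: first with $\epsilon=\varepsilon_n$, and afterwards with the accuracy that Lemma 1 guarantees for the preceding output. This gives one chart.

Step 5. Join two charts if they share $d+1$ sensors spanning a simplex of volume at least $c$ in both. The affine map matching these sensors is their transition map. Transport all charts to a root chart along a breadth-first tree, and output for each sensor one of the resulting positions $\hat x_i$.

### 2.3 Convergence results

Theorems 1 and 2 hold on an event $\mathcal E$ of probability at least $1-1/n$, defined in (3.3). This event depends only on $(s_i)_{i\in V_0}$. The conclusions therefore hold simultaneously for all admissible ranges and all positions of the remaining sensors.

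**Theorem 1** *There is a constant $\bar\Delta>0$ such that the following holds under (2.1) and on $\mathcal E$. Let $W\supseteq\{i_0,\dots,i_d\}$ be a patch. Suppose that, in some frame, $z^*$ is in normal position and $\|x^*_{i_l}-p_l\|\le\bar\Delta$ for each $l$. Let $\{z_k\}$ be generated by Algorithm ALP, and put $\Delta_k:=\|z_k-z^*\|_\infty$. If $\Delta_0\le\bar\Delta$, then*

$$\Delta_{k+1}\le\max\{\Delta_k^2\,\Gamma(\Delta_k^2),\ \varepsilon_n\}\quad\text{for each }k\ge0,\tag{2.2}$$

*where the first term is read as zero if $\Delta_k=0$. In particular, $\Delta_k\le\varepsilon_n$ for $k\ge C\log\log n$.*

**Theorem 2** *Under (2.1), the following assertions hold on $\mathcal E$.*

(i) *Algorithm LOC runs in polynomial time, and $\operatorname{err}_{\rm Sim}(\hat x)\le C\varepsilon_n/R$.*

(ii) *Every realization $(x,\rho)$ of $G$ satisfies $\operatorname{err}_{\rm Sim}(x)\le C\varepsilon_n/R$.*

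(iii) *If $d\ge3$, every realization satisfies $\operatorname{err}_{\text{Möb}}(x)\le C\varepsilon_n$.*

**Theorem 3** *Let $m=n\ge C$, $R\le c_0$ and $\lambda\ge\log^2n$. Consider the three cases*

(i) $\mathcal G=\mathrm{Sim}$, $d\ge2$, $t_*:=\min\{1,1/(\lambda R)\}$;

(ii) $\mathcal G=\text{Möb}$, $d=2$, $t_*:=\min\{1,1/(\lambda R)\}$;

(iii) $\mathcal G=\text{Möb}$, $d\ge3$, $t_*:=1/\lambda$.

*In each case there are two models satisfying (A) and (B), with smooth densities and position-dependent ranges, that have the following property. For every estimator $\hat x(G)$, in at least one of the two models, $\operatorname{err}_{\mathcal G}(\hat x)\ge ct_*$ with probability at least $\frac12-\frac1n$.*

## 3 Proofs of convergence theorems

### 3.1 Basic facts

Let $M_rg(x)$ be the mean of $g$ over the sphere of radius $r$ about $x$. Let $\varphi_\tau$ be a standard mollifier at scale $\tau$.

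The first fact is the single-scale spherical maximal theorem; see [18, Ch. XI] and, for $d=2$, [3, 16]. These works bound the maximal function of the piece of $g$ at frequency $2^k$ by $C2^{-a_0k}\|g\|_{L^3}$. Summing over $k$ gives the form below.

**Fact 1.** *There is $a_0>0$ such that, for bounded Borel functions $g$ of compact support and $0<\tau\le1$,*

$$\Big\|\sup_{1/2\le r\le2\Lambda}|M_r(g-\varphi_\tau*g)|\Big\|_{L^3}\le C\tau^{a_0}\|g\|_{L^3}.\tag{3.1}$$

The second fact is Reshetnyak's stability theorem for John domains [17, Ch. 4], specialized to convex ones. It is used only for Theorem 2(iii).

**Fact 2.** *Let $d\ge3$, and let $D$ be open and convex with $\mathbf B(0,L/\Lambda)\subseteq D\subseteq\mathbf B(0,2\Lambda L)$. Let $f\in C^1(D,\mathbb R^d)$ satisfy $0<\|f'\|^d\le(1+t)\det f'$, where $t\le c$. Then some Möbius map $\phi$ satisfies $\|\phi(f(y))-y\|\le CtL$ on $D$.*

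For an open set $E$, a number $t\in(0,1)$ and an interval $I\subseteq[\frac12,2\Lambda]$, put

$$E^{t,I}:=\{x:\ \sup_{r\in I}M_r1_E(x)>t\}.$$

If $E$ lies in a ball of radius $30\Lambda$, then, with $a:=3a_0/d$,

$$|E^{t,I}|\le C_t|E|^{1+a}.\tag{3.2}$$

Indeed, take $\tau=(C|E|/t)^{1/d}$, so that $\varphi_\tau*1_E\le t/2$. If $\tau\le1$, apply (3.1) and Chebyshev's inequality. Otherwise $|E|\ge ct$, and (3.2) follows from $|E^{t,I}|\le C$.

**The event $\mathcal E$.** A *cap* with centre $y$, axis $e$, angle $\theta$ and open interval of radii $I$ is the set

$$\{y+r\omega:\ r\in I,\ \|\omega\|=1,\ \|\omega-e\|<\theta\}.$$

Its *width* is $|I|$. For $\theta=3$ it is a full shell. We call a parameter a *grid* parameter if its coordinates belong to $n^{-3}\mathbb Z\cap[-n,n]$.

Let $\mathcal Z_k$ consist of the grid boxes and of their intersections with $E$, $\mathbb R^d\setminus E$ or $E^{t,I}$, where $E$ is a union of $k$ grid caps and $t,I$ are grid parameters. Then $|\mathcal Z_k|\le n^{Ck}$.

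Let $N(Z)$ be the number of sensors of $V_0$ in $Z$. It is binomial, with mean comparable to $\lambda|Z\cap\Omega|$. By Chernoff's inequality and a union bound, the following event $\mathcal E$ has probability at least $1-1/n$:

$$c\lambda|Z\cap\Omega|-Ck\log n\le N(Z)\le C\lambda|Z|+Ck\log n\quad\text{for each }k\ge1,\ Z\in\mathcal Z_k.\tag{3.3}$$

We work on $\mathcal E$ from now on. All caps used below have a fixed angle and a width $\delta\ge\delta_n\ge1/n$. Each therefore contains a grid cap that occupies all but a fraction $O(n^{-2})$ of it.

Since $\lambda\delta_n/\log n\to\infty$, every such cap inside $\Omega$ contains at least $c\lambda\delta$ sensors of $V_0$. Similarly, every ball of fixed radius centred in $\Omega$ contains a sensor of $V_0$.

We shall use the following observation twice. Given grid caps $A_i$ of volume at least $c\delta$ and a number $\gamma\in(0,1)$, there is a union $E$ of $k$ of them such that

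$$|A_i\setminus E|\le\gamma|A_i|\ \text{ for each }i,\qquad k\le\frac{C|E|}{\gamma\delta}.\tag{3.4}$$

To construct $E$, keep adding a cap that violates the first condition. Each addition increases $|E|$ by at least $c\gamma\delta$.

**Test caps.** Given a sensor $i$ and a point $o$, let $e$ be the unit vector pointing from $s_i$ to $o$ (arbitrary if $s_i=o$). By rotating a fixed configuration, choose affinely independent unit vectors $\omega_0,\dots,\omega_d$ within $1/(8\Lambda^3)$ of $e$.

The *test caps of $i$ towards $o$* have centre $s_i$, axes $\omega_l$, and a small constant angle $\theta$. The *inner* ones have radii $(R_i-\delta,R_i)$ and the *outer* ones have radii $(R_i,R_i+\delta)$, where $\delta\le\theta/3$. For small $\theta$, all of them lie in

$$\mathbf B\big(s_i+R_ie,\tfrac1{2\Lambda^2}\big)\subseteq\mathbf B\big(o,\max\{\|s_i-o\|-\tfrac34,\ 2\Lambda\}\big).\tag{3.5}$$

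**Fact 3.** *Let $\ell$ be affine and $t\ge0$. Suppose that $\ell\ge-t$ somewhere within distance $\theta$ of each inner test cap, and that $\ell\le t$ somewhere within distance $\theta$ of each outer one. Then $|\ell(s_i)|+\|\nabla\ell\|\le Ct$.*

Indeed, $|\ell(s_i+R_i\omega_l)|\le t+C\theta\|\nabla\ell\|$ for each $l$. These $d+1$ values control $\ell$, and we fix $\theta$ so small that the last term can be absorbed.

**Lemma 1** *Let $(y_j)_{j\in Y}$ be a chart of accuracy $\epsilon\le\theta/(3\Lambda)$ with $\|y_j\|\le K$. One can choose $C',C''$, depending on $K$, so that the following assertions hold.*

(i) *Each sensor accepted by EXT$(\epsilon)$ receives a value within $C_K\epsilon$ of $z_i^*$.*

(ii) *A sensor is accepted if, towards some point $o$, each of its test caps of width $\epsilon$ contains a sensor of $Y$.*

*Proof.* Let $g$ be the frame, and put $x^*:=g(s_i)$ and $\tau^*:=\kappa^2R_i^2-\|x^*\|^2$. An arc from $i$ into $Y$ gives $\|x^*\|\le K+C$. Hence

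$$\|y_j\|^2-2\langle y_j,x^*\rangle-\tau^*=\kappa^2(\|s_i-s_j\|^2-R_i^2)+O_K(\epsilon).$$

Thus $(x^*,\tau^*)\in\Pi_i$ for suitable $C'$, which proves (i).

For (ii), take $(x,\tau)\in\Pi_i$ and let $\ell(y):=2\langle y,x-x^*\rangle+\tau-\tau^*$. If $j\in Y$ lies in a test cap, then $\sigma_{ij}\ell(y_j)\ge-O_K(\epsilon)$. Fact 3, applied to $\ell\circ g$, bounds the width of $\Pi_i$. □

### 3.2 An error bound for the linearized inclusion

The first lemma shows that no choice of ranges can make many sensors depend on the same few neighbours.

**Lemma 2** *Let $\delta_n\le\delta\le\theta/3$ and $\mathbf B(o,20\Lambda)\subseteq\Omega$. Let $S$ be a set of sensors of $V_0$ in this ball. For each $i\in S$, select one test cap towards $o$, and let $T$ be the set of sensors of $V_0$ lying in the selected caps. Then*

$$|S|\le C_2|T|\Big(\big(|T|/\lambda\big)^a+\frac{\log n}{\lambda\delta}\Big).$$

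*Proof.* Assume $S\ne\emptyset$. Apply (3.4), with $\gamma=\frac12$, to grid caps inside the selected caps. By (3.3),

$$|T|\ge N(E)\ge c\lambda|E|-C|E|\delta^{-1}\log n\ge c\lambda|E|.$$

The set $E$ covers a fixed fraction of each selected cap. By polar coordinates, all sensors of $S$ lie in $E^{t,I}$, for a grid number $t\ge c$ and a grid interval $I$ containing all the radii. So (3.2) and (3.3) give

$$|S|\le C\lambda|E|^{1+a}+C|E|\delta^{-1}\log n.$$

Combining the two estimates proves the lemma. □

A family $(v_i,\alpha_i)\in\mathbb R^d\times\mathbb R$ is called *trivial* if $v_i=b+(A+\alpha I)s_i$ and $\alpha_i=\alpha$, with $A$ skew-symmetric.

**Lemma 3** *There is $c_1>0$ such that the following holds if $c_0\le c_1$ and $\delta_n\le\delta\le c_1$. Let $W$ be a patch and $\eta>0$. Suppose that*

$$\sigma_{ij}\Big(\frac{\langle s_j-s_i,v_j-v_i\rangle}{\|s_j-s_i\|^2}-\alpha_i\Big)\le\eta\tag{3.6}$$

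*for all $i,j\in W$ with $\big|\|s_i-s_j\|-R_i\big|<\delta$. Then $(v_i,\alpha_i)$ is within $e^{C\sqrt{\log(1/\delta)}}\eta$ of a trivial family, uniformly on $W$.*

*Proof.* Subtracting a trivial family leaves (3.6) unchanged. Let $o$ be the centre of $W$, and let $U$ be the set of sensors of $V_0$ in $B:=\mathbf B(o,20\Lambda)$. Chaining (B) shows that the ranges on $U$ differ by at most $Cc_0$. Define

$$q(t):=\lambda^{-1}\big|\{i\in U:\ \|v_i\|+|\alpha_i|>t\}\big|.$$

*Step 1: a tail estimate.* Suppose that each test cap of $i\in W$ towards $o$ contains a sensor $j\in W$ with $\|v_j\|\le t$. Apply Fact 3 to

$$\ell(y):=\alpha_i+\langle y-s_i,v_i\rangle/R_i^2$$

at the points $s_i+R_i^2(s_j-s_i)/\|s_j-s_i\|^2$, which are within $3\delta$ of $s_j$. By (3.6), we obtain

$$\|v_i\|+|\alpha_i|\le C_1(t+\eta),\tag{3.7}$$

with a constant $C_1\ge1$.

If $i\in U$ violates (3.7), then one of its test caps contains no such sensor $j$. By (3.5), all sensors of $V_0$ in that cap are counted by $q(t)$. Lemma 2 therefore gives

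$$q(2C_1t)\le C_2\,q(t)\big(q(t)^a+e^{-\sqrt{\log\lambda}}\big)\quad\text{for each }t\ge\eta.\tag{3.8}$$

Fix $\beta\in(0,1)$ so small that, for large $n$,

$$t\ge\eta,\ \ q(t)\le\beta\quad\Longrightarrow\quad q(2C_1t)\le q(t)/(4C_1).\tag{3.9}$$

Let $\mu$ be the infimum of those $t>0$ for which $q(t)\le\beta$ can be achieved by subtracting a trivial family. In Steps 2–4 we prove that

$$\mu\le C\eta.\tag{3.10}$$

*Step 2: passage to a limit.* Suppose that (3.10) fails for every choice of the constants. Then there is a sequence of instances along which $n\to\infty$ and $c_0,\ \delta,\ \eta/\mu\to0$. Translate $o$ to the origin, scale $(v,\alpha)$ so that $\mu=1$, and subtract a trivial family so that $q(2)\le\beta$.

By (3.9), the measures $\lambda^{-1}\sum_{i\in U}\delta_{(s_i,v_i,\alpha_i)}$ have bounded first moments. Along a subsequence they converge weakly to a measure $\nu$ with finite first moment, and the ranges on $U$ converge uniformly to some $r\in[1,\Lambda]$. By (3.3), we can write $\nu=p(x)\,dx\otimes\nu_x$, where $c\le p\le C$ on $B$ and each $\nu_x$ is a probability measure.

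*Step 3: the inequalities become equations.* Along the sequence, let $S,T\subseteq U$ be such that no sensor of $T$ lies in the shell with centre $s_i$ and radii $(R_i-\delta,R_i)$, for any $i\in S$. Let $f_S$ and $f_T$ be the densities of subsequential limits of their counting measures divided by $\lambda$. We claim that

$$\int f_S\,M_rf_T=0.\tag{3.11}$$

We may assume $S\ne\emptyset$. Apply (3.4) to grid shells inside these shells, with $\gamma:=(\log n/(\lambda\delta))^{1/2}\to0$. Then $k\log n=o(\lambda)$, and $T$ avoids $E$. Moreover, $S$ lies in $E^{t,I}$ for grid parameters such that $t\to1$ and $I$ shrinks to $\{r\}$.

Let $f$ and $g$ be the indicators of $E^{t,I}$ and of $\mathbf B(0,30\Lambda)\setminus E$, and let $f_\infty$ and $g_\infty$ be weak-$*$ limits. The upper bound in (3.3), applied in boxes, gives $f_S\le Cf_\infty$ and $f_T\le Cg_\infty$.

Wherever $f=1$, there is $r'\in I$ with $M_{r'}g\le1-t$. For fixed $\tau$, the functions $\varphi_\tau*g$ are uniformly Lipschitz. Hence, on $\{f=1\}$,

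$$M_r(\varphi_\tau*g)\le o(1)+\sup_{r'\in I}|M_{r'}(g-\varphi_\tau*g)|.$$

Also, $\varphi_\tau*g\to\varphi_\tau*g_\infty$ uniformly. So (3.1) yields $\int f_\infty M_r(\varphi_\tau*g_\infty)\le C\tau^{a_0}$, and letting $\tau\to0$ proves (3.11). The same argument applies to the shells with radii $(R_i,R_i+\delta)$.

For two points $(x,v,\alpha)$ and $(x',v',\alpha')$ with $x\neq x'$, put

$$\Psi:=\frac{\langle x'-x,v'-v\rangle}{\|x'-x\|^2}-\alpha.$$

The set $\{\Psi\ne0\}$ is a countable union of products $O\times O'$ of open boxes, on each of which $\Psi$ has one sign and is bounded away from zero. Let $S$ and $T$ consist of the sensors whose data lie in $O$ and $O'$, respectively.

Since $\eta\to0$, (3.6) eventually excludes inner-shell pairs from $S\times T$ if $\Psi>0$, and outer-shell pairs if $\Psi<0$. Thus (3.11) applies in both cases. It follows that, for almost every $x$ and unit vector $e$ with $x,x+re\in B$,

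$$\langle e,v'-v\rangle=r\alpha\qquad\nu_x\otimes\nu_{x+re}\text{-almost surely}.\tag{3.12}$$

*Step 4: the limit is trivial.* A set of directions of positive measure contains $d+1$ affinely independent ones. Hence (3.12) forces $\nu_x$ to be a point mass $(v(x),\alpha(x))$ for almost every $x$. These functions are integrable and satisfy

$$\langle e,v(x+re)-v(x)\rangle=r\alpha(x).\tag{3.13}$$

We show that they are trivial on $\mathbf B(0,10\Lambda)$. Since (3.13) is preserved by mollification, we may assume that they are smooth on $\mathbf B(0,19\Lambda)$.

Exchanging the two points in (3.13) gives $\alpha(x)=\alpha(x+re)$. Any two nearby points are at distance $r$ from a common third point, so $\alpha$ is constant on $\mathbf B(0,17\Lambda)$. After subtracting $\alpha x$ from $v$, we may take $\alpha=0$ there.

Take a two-dimensional plane through a point of $\mathbf B(0,10\Lambda)$. Restrict $v$ to this plane and project it onto the plane, obtaining a field $\tilde v$. For nonparallel unit vectors $e,e'$ in the plane, the vector

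$$\tilde v(x+re+re')-\tilde v(x+re)-\tilde v(x+re')+\tilde v(x)$$

is orthogonal to both $e$ and $e'$ by (3.13), and so it vanishes. Differentiating in $e$ along the unit circle gives

$$[\tilde v'(y+re')-\tilde v'(y)]\,e^\perp=0,\qquad y=x+re.$$

For fixed $y$ and $e'$, any $e\ne\pm e'$ is allowed. Therefore $\tilde v'(y+re')=\tilde v'(y)$, and as before $\tilde v'$ is constant within distance $2\Lambda$ of the chosen point. By (3.13), it is skew-symmetric.

Thus $v'$ is skew-symmetric throughout $\mathbf B(0,10\Lambda)$, which implies $v(x)=b+Ax$ there.

Return to the unmollified functions, and subtract the trivial family just found. Suppose that they vanish on $\mathbf B(0,t)$, where $t\ge10\Lambda$. For almost every $x\in B\cap\mathbf B(0,t+\frac12)$, (3.13) gives $\langle e,v(x)\rangle+r\alpha(x)=0$ on a set of directions of positive measure. So they vanish at $x$ too, and hence on all of $B$.

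After the same subtraction along the sequence, weak convergence gives $q(\frac12)\to0$. This contradicts $\mu=1$, and (3.10) follows.

*Step 5: from most sensors to all.* Put $J:=\sqrt{\log(1/\delta)}\le\sqrt{\log\lambda}$. By (3.10), we may assume $q(C\eta)\le\beta$. We now repeatedly multiply the argument of $q$ by $2C_1$.

By (3.9), after $O(J)$ steps we have $q^a\le e^{-J}$. By (3.8), each further step multiplies $q$ by at most $2C_2e^{-J}\le e^{-J/2}$. Thus $q(t)\le\delta^{3/2}$ for some $t\le e^{CJ}\eta$.

Every test cap of a sensor in $U$ contains at least $c\lambda\delta>\lambda q(t)$ sensors of $U$. Hence (3.7) holds throughout $U$. By (3.5), a bounded number of further applications of (3.7) reaches every sensor of $W$. □

### 3.3 Proofs for main theorems

*Proof of Theorem 1.* Write $z:=z_k$, $\Delta:=\Delta_k\le\bar\Delta$ and $\zeta:=z_{k+1}-z^*$. The map $F$ is quadratic and $F(z^*)\le0$. Hence $w_k\le C\Delta$ and, since $u_k|W|\le1$, also $f_{z,u_k}(z^*-z)\le C\Delta^2$. Step 2 of the algorithm then gives

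$$F(z)+F'(z)\xi_k\le C\Delta^2$$

in every component. Expanding at $z^*$, we obtain

$$F(z^*)+F'(z^*)\zeta\le C(\Delta^2+\Delta\|\zeta\|_\infty).\tag{3.14}$$

Put $\delta:=\max\{\Delta^2,\delta_n\}$. For the pairs occurring in Lemma 3, we have $F_{ij}(z^*)\ge-C\delta$.

Pull $\zeta$ back by the linear part of the frame, and write its components as $(v_i,2R_i^2\alpha_i)$. Dividing (3.14) by $2\kappa^2\|s_i-s_j\|^2$ gives (3.6) with

$$\eta=C\big(\delta+\sqrt\delta\,\|\zeta\|_\infty\big).$$

Hence $\zeta$ is within $\eta':=e^{C\sqrt{\log(1/\delta)}}\eta$ of a trivial family, whose position part in the frame is $b+(A+\alpha I)x_i^*$.

Now use $\zeta\in\mathcal D$. The conditions at $i_0$ and $i_1$ show that $b$, $\alpha$ and the first column of $A$ are $O(\eta')$. The condition at $i_l$ shows that $A_{jl}=O(\eta'+\bar\Delta\|A\|)$ for $j>l$. For small $\bar\Delta$ this gives $\|A\|=O(\eta')$, and therefore

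$$\|\zeta\|_\infty\le e^{C\sqrt{\log(1/\delta)}}\big(\delta+\sqrt\delta\,\|\zeta\|_\infty\big).$$

For small $\bar\Delta$ and large $n$, the last term can be absorbed, which proves (2.2). In particular, $\Delta_{k+1}\le\max\{\Delta_k^{3/2},\varepsilon_n\}\le\bar\Delta$. So the argument applies at every step, and the iteration count follows. □

*Proof of Theorem 2.* The constants are chosen in the order $\bar\Delta,\ \epsilon_0,\ P,\ H_*,\ K_*,\ c_0$, where $H_*$ is introduced below.

*Every chart is accurate.* Consider any induced copy of $G_P$. The true positions and ranges realize it. By Proposition A, some similarity $g$ puts $z^*$ in normal position, and within $\epsilon_0$ of $(p,1)$ at the sensor matched to $p\in P'$. As $1\le R_{i_0}\le\Lambda$, the map $g$ is a frame.

The images under $g$ of the matched sensors are $2\epsilon_0$-dense in $\mathbf B(0,60\Lambda)$. By convexity, $g^{-1}(\mathbf B(0,59\Lambda))\subseteq\Omega$. If $\|g(s_i)\|\le51\Lambda$, then each test cap of $i$ towards $s_{i_0}$, of width $20\Lambda\epsilon_0$, contains a matched sensor.

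For small $\epsilon_0$, Lemma 1 now shows that $W$ is a patch with centre $s_{i_0}$, and that $\|z_0-z^*\|_\infty\le\bar\Delta$. By Theorem 1 and Lemma 1, Steps 3 and 4 produce a chart of accuracy $C\varepsilon_n$ and bounded diameter.

*Every point is covered.* Choose $H_*\ge100\Lambda^2+\Lambda\max_{p\in P}\|p\|$. For $s\in\Omega$, put

$$o(s):=(1-\Lambda H_*/L)\,s,$$

where $\Lambda H_*\le L$ for small $c_0$. Convexity gives $\mathbf B(o(s),H_*)\subseteq\Omega$, and $\|s-o(s)\|\le\Lambda^2H_*$.

Let $r$ be the range of a sensor of $V_0$ near $o(s)$. For each $p\in P$, pick a sensor of $V_0$ very close to $o(s)+rp$. By (B), the ranges of these sensors are $r+O(c_0)$. No two points of $P$ are at distance one, so for small $c_0$ the chosen sensors form an induced copy of $G_P$. Its patch contains every sensor in $\mathbf B(o(s),20\Lambda)$.

Suppose that $20\Lambda\le\|s_i-o(s)\|\le2\Lambda^2H_*$. By convexity, the first ball in (3.5) lies in $\Omega$. Thus the test caps of $i$ towards $o(s)$ contain sensors, and these are closer to $o(s)$ by at least $3/4$.

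Take $K_*:=\lceil4\Lambda^2H_*\rceil$. By Lemma 1(ii), the final chart contains every sensor in $\mathbf B(o(s),2\Lambda^2H_*)$, and hence every sensor in $\mathbf B(s,\Lambda^2H_*)$. We call it the chart of $s$.

*Assertion* (i). Two charts are joined in Step 5 if both contain all sensors of some unit ball inside $\Omega$. Hence the charts of $s$ and $s'$ are joined when $\|s-s'\|\le1$, and every chart is joined to the chart of its own centre. The graph of charts therefore has diameter $O(L)$.

We may assume $L\varepsilon_n\le1$, since otherwise the asserted bound is trivial. Express each transition map in the true coordinates by means of the two frames. The resulting affine map $T$ moves by $O(\varepsilon_n)$ the vertices of a simplex that has bounded diameter and volume at least $c$. Thus

$$\|T(y)-y\|\le C\varepsilon_n(L+\|y\|).$$

A composition of $O(L)$ such maps moves a point of norm $O(L)$ by at most

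$$CL\big((1+C\varepsilon_n)^{CL}-1\big)\le CL^2\varepsilon_n.$$

In the original unit of length, this is $C\varepsilon_n/R$.

There are at most $n^{|P|}$ copies of $G_P$, and with $u_k=0$ each requires polynomially many linear programs. Rounding the charts and the iterates to precision $n^{-2}$ affects only the constants. So the running time is polynomial.

*Assertion* (ii). Let $z'$ be a realization. For each copy of $G_P$, normalize $z'$ by Proposition A, and start Step 2 from its positions on the sensors matched to $P'$. They differ from the points of $P'$ by at most $\epsilon_0$, so all the estimates above remain valid.

In every call of EXT, the point $(x_i',\rho_i'-\|x_i'\|^2)$ belongs to $\Pi_i$ and may be selected. In Algorithm ALP, $\xi_k=0$ is optimal. With these choices, each chart is the restriction of a similar image of $x'$.

The transition maps are then exact similarities, and the output is a similar image of $x'$. So (ii) follows from the proof of (i).

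*Assertion* (iii). The charts in the proof of (ii) give, for each $s\in\Omega$, a similarity $g_s$ of ratio $\kappa_s$ such that

$$\|x_j'-g_s(s_j)\|\le C\kappa_s\varepsilon_n\quad\text{whenever }\|s_j-s\|\le10.$$

No restriction on $L\varepsilon_n$ was used for this.

The ball $\mathbf B(s,1)$ contains sensors spanning a simplex of volume at least $c$. Hence, if $\|s-s'\|\le4$, the maps $g_s$ and $g_{s'}$ differ by $O(\kappa_s\varepsilon_n)$ in $C^1(\mathbf B(s,10))$. In particular, all $g_s$ have the same orientation, which we may take to be positive.

Let $D:=\Omega+\mathbf B(0,\frac12)$. Take a maximal $1$-separated set of points $s\in\Omega$. Take a smooth partition of unity $\{\chi_s\}$ on $D$ with bounded gradients, subordinate to the balls $\mathbf B(s,2)$. Put $f:=\sum_s\chi_sg_s$.

On $D\cap\mathbf B(s,1)$, for any $s\in\Omega$, the map $f$ differs from $g_s$ by $O(\kappa_s\varepsilon_n)$ in $C^1$. So Fact 2 applies with $t=C\varepsilon_n$. By the contraction principle, $x_j'=f(y_j)$ for some $y_j$ with $\|y_j-s_j\|\le C\varepsilon_n$. Therefore $\|\phi(x_j')-s_j\|\le C\varepsilon_nL$, which is (iii) in the original unit. □

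*Proof of Theorem 3.* In the first model, the sensors are uniform in the unit ball. Choose $R_i$ in $[\frac32R,\frac{3+c_0}2R]$ as far as possible from all the numbers $\|s_i-s_j\|$. On $\mathcal E$, at most $C\lambda$ of these numbers are below $2R$. Hence

$$\big|\|s_i-s_j\|-R_i\big|\ge cR/\lambda\quad\text{for all }i\ne j.\tag{3.15}$$

Fix a unit vector $e$, and let $t$ be a small constant multiple of $t_*$. In the three cases define, respectively,

$$\psi(x):=\frac{x+t\|x\|^2e}{1+2t\langle x,e\rangle+t^2\|x\|^2},\qquad\psi(x):=x+tx^3\ \ (x\in\mathbb C),\qquad\psi(x):=x+t\langle x,e\rangle e.$$

In the first two cases $\psi$ is conformal. With $\kappa(x):=\|\psi'(x)\|$, we have

$$\|\psi(x)-\psi(y)\|=\kappa(x)\|x-y\|\big(1+O(t\|x-y\|)\big).$$

In the third case the same formula holds with $\kappa:=1$ and relative error $O(t)$.

The second model has positions $\psi(s_i)$ and ranges $\kappa(s_i)R_i$. Since $\psi$ is $O(t)$-close to the identity in $C^2$, the image of the ball is convex, and both (A) and (B) hold.

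For pairs at distance at most $2R$, the error term in the last display is smaller than the gap in (3.15). Pairs at a larger distance are nonadjacent in both models. So, on $\mathcal E$, the two models have the same digraph.

Similarities preserve ratios of distances, and Möbius maps preserve cross-ratios. Write $d_{kl}:=\|x_k-x_l\|$. Up to $O(t^2)$, the map $\psi$ changes these invariants as follows.

- In case (i), $\log(d_{12}/d_{13})$ changes by $t\langle x_3-x_2,e\rangle$.
- In case (ii), $\log\big(d_{12}d_{34}/(d_{13}d_{24})\big)$ changes by $t\operatorname{Re}\big[(x_1-x_4)(x_2-x_3)\big]$.
- In case (iii), the same logarithm changes by $2t$ at a rectangle whose sides $x_1x_2$ and $x_3x_4$ are parallel to $e$.

Thus the invariant changes by at least $ct$ on a fixed open set of well-separated tuples. On $\mathcal E$, this set contains a tuple of sensors. An estimate with error below a small $\epsilon$ in both models would force the two values of the invariant to differ by $O(\epsilon)$.

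Hence, on $\mathcal E$, the error is at least $ct$ in one of the two models. The two failure probabilities therefore sum to at least $1-1/n$. □

## 4 Applications

### 4.1 Problem I: ranges independent of the positions

When the ranges do not depend on the positions, no agreement between neighbours is needed.

**Corollary 1** *Let (A) hold with all $n$ sensors in $V_0$. Let the ranges be arbitrary numbers in $[R,\Lambda R]$, chosen independently of the positions. Suppose that $R\le c_0$, $nR^d\ge C\log^2n$, and $n$ is large. Then, with probability at least $1-1/n$, the output of Algorithm LOC and every realization satisfy*

$$\operatorname{err}_{\rm Sim}\le n^{o(1)}/(nR^{d+1}).$$

*Proof.* Condition on the ranges. At least $m:=\lceil c_0n/\Lambda\rceil$ of them lie in one interval of length $c_0R$. Take $m$ of the corresponding sensors as the new $V_0$, and apply Theorem 2. □

### 4.2 Problem II: nearest-neighbour graphs

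In the $k$-nearest-neighbour digraph, $R_i$ is the distance from $s_i$ to its $k$th nearest neighbour, and so depends on the positions.

**Corollary 2** *Let the points be drawn independently from a fixed continuous positive density on a convex body, and let $\log^3n\le k=o(n)$. With probability tending to one, the output of Algorithm LOC and every realization of the $k$-nearest-neighbour digraph satisfy*

$$\operatorname{err}_{\rm Sim}\le n^{o(1)}\big(n/k^{d+1}\big)^{1/d}.$$

*This bound tends to zero if $k\ge n^{1/(d+1)+\epsilon}$ for a fixed $\epsilon>0$. If $d\ge3$, every realization also satisfies $\operatorname{err}_{\text{Möb}}\le k^{-1+o(1)}\log n$, which tends to zero throughout the stated range of $k$.*

*Proof.* After a translation, (A) holds with $m=n$ for large $\Lambda$. By Chernoff's inequality and a union bound, with probability tending to one, every ball $\mathbf B(s_i,R_i)$ has probability $(1+o(1))k/n$.

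By convexity, $|\mathbf B(x,r)\cap\Omega|$ is comparable to $r^d$ for $x\in\Omega$ and small $r$. Hence $R\le R_i\le\Lambda R$ for a suitable constant $\Lambda$, where $R$ is a small multiple of $(k/n)^{1/d}$.

Let $p$ be the density. At distance at least $\Lambda R$ from the boundary, uniform continuity gives

$$R_i=(1+o(1))\Big(\frac{k}{n\,|\mathbf B(0,1)|\,p(s_i)}\Big)^{1/d}.$$

This implies (B). Since $\lambda$ is comparable to $k$, Theorem 2 applies. □

**Remark 1** Theorem 3 concerns the whole class described by (A) and (B). It does not assert that the bounds in Corollaries 1 and 2 are optimal within their narrower models.

## Appendix

For a set $P\subseteq\mathbb R^d$ with no two points at distance one, let $G_P$ be the digraph obtained by giving every point of $P$ the range one.

**Proposition A.** *Let $P'\supseteq\{p_0,\dots,p_d\}$ be finite, with no two points at distance one, and let $\epsilon_0>0$. Then there is a finite set $P\supseteq P'$, again with no two points at distance one, such that every realization of $G_P$ has a similar image that is in normal position and satisfies*

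$$\|x_p-p\|+|\rho_p-1|\le\epsilon_0\quad\text{for each }p\in P'.$$

*Proof.* Extend $P'$ to a dense sequence $P_\infty$ with no unit distances. Suppose that every sufficiently long initial segment has a realization violating the conclusion. Write $r_p:=\sqrt{\rho_p}$, and normalize each realization so that $x_0=0$ and $r_0=1$.

If $0<\|p-q\|<1$, choose $l\in P_\infty$ with $0<\|l-q\|<1<\|l-p\|$. In every segment containing these three points,

$$r_p\le\|x_p-x_l\|\le\|x_p-x_q\|+\|x_q-x_l\|\le2r_q.$$

By chaining, $\|x_p\|+|\log r_p|$ is eventually bounded by an increasing function of $\|p\|$. A diagonal subsequence therefore converges to a realization of $G_{P_\infty}$ that satisfies the same bounds.

The closure of the graph of $p\mapsto(x_p,r_p)$ defines an upper semicontinuous map $\Phi$ on $\mathbb R^d$, with nonempty compact values in $\mathbb R^d\times(0,\infty)$. For $(x,r)\in\Phi(y)$ and $(x',r')\in\Phi(y')$, we have

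$$0<\|y-y'\|<1\ \Rightarrow\ \|x-x'\|\le r,\qquad\|y-y'\|>1\ \Rightarrow\ \|x-x'\|\ge r.\tag{A.1}$$

By Fort's theorem [8], such a map is also lower semicontinuous at each point of a residual set $Y_0$. Let $y,y'\in Y_0$ be at distance one. Moving either point slightly towards and away from the other in (A.1) gives

$$\|x-x'\|=r=r'.\tag{A.2}$$

Every finite set $Y$ has arbitrarily small translates contained in $Y_0$. Taking limits, we obtain a selection of $\Phi$ on $Y$ that satisfies (A.2) for all pairs at distance one. Since $\prod_y\Phi(y)$ is compact, there is such a selection $(g(y),r(y))$ on all of $\mathbb R^d$.

Any two points are joined by a chain of unit steps, so $r(\cdot)$ is a constant $r$. The Beckman–Quarles theorem [2] states that a map of $\mathbb R^d$ into itself, $d\ge2$, that preserves distance one is an isometry. Hence $g$ is a similarity of ratio $r$.

Fix $p\in P_\infty$. By (A.1) and the continuity of $g$, the sphere of radius $r$ about $g(p)$ is contained in the sphere of radius $r_p$ about $x_p$. So $x_p=g(p)$ and $r_p=r$.

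Consequently, after applying $g^{-1}$, the chosen realizations converge on $P'$ to $(p,1)$. By the Gram–Schmidt process, a further similarity tending to the identity puts them in normal position. This contradicts their choice. □
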